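# Travel-time estimation from adaptively routed probe vehicles: a sharp worst-case threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spatial dependence rewards drivers who adapt their route to the travel times they have experienced. We ask what can be learned when the probe vehicles supplying the data drive in this way. Travel times are jointly Gaussian with unknown mean and covariance, trips have at most $L$ edges, and the edge of interest is used with probability at least $\alpha\in(0,1)$. We take the worst case over routing policies, and over networks whose size and parameter range are subexponential in $L$. As $L\to\infty$, estimating the mean of that edge has a sharp threshold at $n=(1.633\ldots)^L$ probes. If $n$ grows at a smaller exponential rate, the minimax error tends to exactly $\Phi^{-1}(1-\alpha/2)$ standard deviations, just as if drivers knew their travel times in advance, and the sample median attains it. At a larger rate, maximum likelihood attains the minimax error $((1.633\ldots)^L/n)^{1/2}$, up to subexponential factors. The lower bound needs only one common congestion factor and drivers who always take the edge with the smallest conditional expected travel time.

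## 1 INTRODUCTION

Travel-time distributions are estimated from probe vehicles, and the estimates are used to advise drivers. This paper studies the estimation problem when the probe vehicles themselves follow such advice.

### 1.1 Background and motivation

When travel times are dependent, the first part of a trip is informative about the rest, and a routing policy can beat every fixed route (Hall, 1986; Polychronopoulos and Tsitsiklis, 1996). Kamphuis et al. (2025) estimate the required means and covariances from probes on fixed paths, and feed the estimates into adaptive policies. Their guarantees rest on counts: the mean of an edge crossed by $\alpha n$ probes is estimated with error of order $(\alpha n)^{-1/2}$, whatever the rest of the network looks like.

It is natural to ask whether such counts still control the error once the probes are adaptive. There is reason to expect so. A driver chooses an edge before seeing its travel time, and every travel time on which the choice is based is recorded. The selection can therefore be ignored in the likelihood. We show that the answer is nevertheless negative, and determine by how much.

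### 1.2 Existing literature & research gap

#### 1.2.1 Discussion of earlier papers

Adaptive trips are missing at random in the sense of Rubin (1976), with a sequential mechanism of the kind studied by Robins and Gill (1997). Robins and Ritov (1997) showed that ignorable selection can defeat estimation in infinite-dimensional models. Ma et al. (2024, Example 2) give a discrete parametric model that is not identifiable under missingness at random. Zou et al. (2026) study nonparametric likelihood methods under a positivity assumption on the selection probabilities, which deterministic routing rules typically violate.

For Gaussian data, Bhattacharyya et al. (2025) obtain polynomial sample bounds from pairwise coverage when each coordinate is censored according to its own value. Caramanis et al. (2026) prove lower bounds, exponential in the dimension, for estimating a whole mean vector when some records are censored non-ignorably. Errors that are amplified exponentially in a horizon are also known in offline reinforcement learning (Wang et al., 2021).

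In routing games, Wu and Amin (2019) show that learning can remain incomplete on edges that nobody uses. In dynamic pricing, a myopic decision maker can drift to a belief at which learning stops (McLennan, 1984; Harrison et al., 2012).

#### 1.2.2 Research gap

These results leave open how many adaptive probes are needed for a single, heavily used edge in a correctly specified Gaussian model. They also leave open how much is lost with fewer probes, and whether sensible drivers can cause the loss. To our knowledge these questions have not been studied.

### 1.3 Contributions

With $Z$ standard normal, put
$$
\kappa(h):=-\mathbb E\log|1+hZ|,\qquad \gamma:=\max_h\kappa(h)=0.2453\ldots,\qquad \exp(2\gamma)=1.633\ldots \tag{1}
$$
Under the Gaussian model of Section 3 we prove the following.

- For every network and policy, maximum likelihood estimates the means and covariances of frequently used edges and pairs of edges with error $\exp(\gamma L)/\sqrt n$. This holds up to factors that are subexponential in $L$, linear in the number of edges, and logarithmic in $n$ and the parameter range (Theorem 1).
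- The exponent $\gamma$ cannot be improved, even for myopic drivers in a one-factor model with $O(L^2)$ edges (Theorem 2). If the edges may have very different scales, optimal drivers cause the same failure below the threshold (Corollary 1).
- Below the threshold, the limiting minimax error is exactly that of arbitrary, non-ignorable selection (Theorem 3).

### 1.4 Statistical aspects

Two candidate models produce two running forecasts of the time on a given edge. If the models are hard to distinguish, the forecasts must nearly agree whenever that edge is entered. We show that their difference behaves like a scalar system controlled through multiplicative Gaussian noise.

The fastest rate at which such a system can be driven to zero is the *Shannon control capacity* of Ranade and Sahai (2019), which for standard normal noise is $\gamma$. That quantity and its control-theoretic meaning are theirs. What we add is its role as a sample-size exponent. The lower bound also borrows the incomplete-learning mechanism mentioned above and the idea of reflection coupling (Lindvall and Rogers, 1986). The role of the median parallels Huber (1964).

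### 1.5 Organization

Section 2 gives an example, Section 3 the model, Section 4 the results, and Section 5 a discussion. The proofs are in Appendices A–D.

## 2 MOTIVATIONAL EXAMPLE

In the three-edge network of Kamphuis et al. (2025, Section 2), a driver crosses edge 1 and then either edge 2 or edge 3. The times are Gaussian with mean 10 and variance 1, and $\operatorname{Cov}(T_1,T_2)=-\operatorname{Cov}(T_1,T_3)=1/2$. An optimal driver takes edge 2 exactly when $T_1<10$.

If the probes do so, the average recorded time on edge 2 converges to $10-1/\sqrt{2\pi}\approx9.60$. The pairwise estimate of $\operatorname{Cov}(T_1,T_2)$ converges to $\frac12(1-2/\pi)\approx0.18$. Regressing $T_2$ on $T_1$ removes both biases.

Suppose instead that edge 2 is taken only when $|T_1-11|\le w$. The two regression lines
$$
\mathbb E[T_2\mid T_1]=10\pm\tfrac12(T_1-11)
$$
give edge 2 the means 9.5 and 10.5, yet they differ by at most $w$ on the recorded data. Here the counts reveal the problem, since only a fraction $O(w)$ of the probes uses the edge. On long trips, however, adaptive choices can steer a fixed fraction of all probes into an exponentially narrow window.

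## 3 NOTATION AND MODEL DESCRIPTION

### 3.1 The traffic network

The network is a directed multigraph with $q$ edges. A probe has a vector $T=(T_e)$ of travel times, but records only the edges $e_1,e_2,\ldots$ that it crosses and their times $R_t=T_{e_t}$. This record is its *trip*.

A *policy* $\Pi$ chooses the next edge, or stops, using only the record so far and randomness independent of $T$. No edge is crossed twice. The *myopic policy* takes the outgoing edge with the smallest conditional expected travel time under the true law, breaking ties in a fixed order.

### 3.2 The data and model

The data are the trips of $n$ probes.

**Assumption 1.** The probes are independent, and each has $T\sim\mathcal N(\mu,\Sigma)$.

**Assumption 2.** For a known $K\ge2$, the parameter $\theta=(\mu,\Sigma)$ lies in
$$
\Theta_K:=\{(\mu,\Sigma):\ \|\mu\|_\infty\le K,\ K^{-1}I\preceq\Sigma\preceq KI\}.
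$$

**Assumption 3.** The probes follow a common policy, whose trips have at most $L$ edges.

Write $\sigma_e^2=\Sigma_{ee}$, and $P_\theta$ for the law of one trip. A pair of edges $(e,f)$ is *$\alpha$-covered* if a trip contains both with probability at least $\alpha$. An edge $e$ is $\alpha$-covered if $(e,e)$ is. With $\Phi$ the standard normal distribution function, let
$$
z_\alpha:=\Phi^{-1}(1-\alpha/2).
$$

A trip with path $\mathbf p$ and times $r$ has density
$$
\Pi(\mathbf p\mid r)\,\varphi_{\theta,\mathbf p}(r). \tag{2}
$$
Here $\varphi_{\theta,\mathbf p}$ is the Gaussian density of the times on $\mathbf p$, and $\Pi(\mathbf p\mid r)$ is the product of the successive decision probabilities. Consequently, conditioning on a partial trip follows the usual Gaussian formulas.

Let $\mathcal F_{t-1}$ be generated by the first $t-1$ edges, their times, and the next decision. If the trip continues, then given $\mathcal F_{t-1}$ the time $R_t$ is normal, with mean and variance denoted by $a_t$ and $s_t^2$. The *innovation* $Z_t:=(R_t-a_t)/s_t$ is conditionally standard normal.

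**Remark 1.** Randomization allows origins, destinations and driver types to vary between probes, independently of $T$. Our estimators do not use $\Pi$, and Theorems 2 and 3 remain valid if $\Pi$ is disclosed.

## 4 ESTIMATION

### 4.1 The estimators

Let $\hat\theta=(\hat\mu,\hat\Sigma)$ be any maximizer over $\Theta_K$ of
$$
\mathcal L_n(\theta):=\sum_{i=1}^n\log\varphi_{\theta,\mathbf p_i}(r_i),
$$
where $(\mathbf p_i,r_i)$ is the $i$-th trip. By (2), this is a maximum likelihood estimator. Let $\tilde\mu_e$ be a median of the times recorded on $e$, and zero if there are none.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\alpha,\beta\in(0,1)$.*

*(a) There is an absolute constant $C$ such that the following holds. If*
$$
\varepsilon_n:=\exp\!\Big(\gamma L+C\sqrt L\log\frac{2L}{\alpha}\Big)\,q\,\sqrt{\frac{\log(nqK/\beta)}{n}}\le1,
$$
*then with probability at least $1-\beta$, all $\alpha$-covered pairs $(e,f)$ satisfy*
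$$
|\hat\mu_e-\mu_e|\le\varepsilon_n\sigma_e,\qquad|\hat\Sigma_{ef}-\Sigma_{ef}|\le\varepsilon_n\sigma_e\sigma_f .
$$

*(b) If $e$ is $\alpha$-covered and $z>z_\alpha$, then*
$$
\mathbb P(|\tilde\mu_e-\mu_e|>z\sigma_e)\le2\exp\big(-n(\alpha-2\Phi(-z))^2/2\big).
$$
*This remains true if each probe may see its entire vector $T$ before choosing its path.*

**Remark 2.** The exponential factor is due to the spatial dependence being unknown. If $\Sigma$ is known and only $\mu$ is fitted, the same proof replaces that factor by $CL^{3/2}\alpha^{-1/2}$.

### 4.2 The lower bound

The next result exhibits two laws that disagree about a well-covered edge but generate almost identical trips.

**Theorem 2.** *Fix $\alpha\in(0,1)$, $\Delta\in(0,z_\alpha)$ and $\rho\in(0,\gamma)$. There are constants $C,c_0>0$, depending only on these three numbers, with the following property. For every $L\ge C$ there is an acyclic network with at most $CL^2$ edges and a distinguished edge $e^*$, in which all origin–destination paths have $L$ edges. For every $\tau\in(0,1]$, it carries two Gaussian laws $\theta^+,\theta^-$ such that:*

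1. *Each $\Sigma^\pm$ is diagonal plus rank one, with eigenvalues in $[1/C,CL]$. All means and variances are at most $C$ in absolute value.*
2. *Under $\theta^\pm$, we have $T_{e^*}\sim\mathcal N(\pm\tau\Delta,1)$.*
3. *Both laws have the same myopic policy. It uses $e^*$ with probability greater than $\alpha$, and always starts on an edge $f$ with $\Sigma^\pm_{fe^*}=\mp c_0\tau$.*
4. *Under this policy, the Kullback–Leibler divergence satisfies $\mathrm{KL}(P_{\theta^+},P_{\theta^-})\le C\tau^2\exp(-2\rho L)$.*

The exponent $\gamma$ in Theorem 1(a) is therefore optimal for covariances as well as means. Adding one constant to all travel times makes the means positive and changes no decision.

Myopia is not essential. In the network of Theorem 2, each edge has a *depth* $d\in\{1,\ldots,L\}$, which is its position on every origin–destination path through it.

**Corollary 1.** *In Theorem 2, let $\tau=1$, let $L$ be sufficiently large, and let $n\le\exp(2\rho L)/L$. Multiply each travel time at depth $d$ by $u^{d-L}$, for a sufficiently small $u>0$. This leaves $T_{e^*}$ unchanged. Suppose that the probes minimize their expected total travel time under the true law. Then $e^*$ is $\alpha$-covered under both laws, and no estimator of $\mu_{e^*}$ has error below $\Delta$ with probability at least $2/3$ under both.*

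*The same holds if, at each vertex, the probes take the first edge of a remaining path with the smallest conditional expected time.*

The second rule is the re-planning rule used in Experiment 5 of Kamphuis et al. (2025). The rescaled laws no longer satisfy the bounds in item 1.

### 4.3 The threshold

Fix $\alpha\in(0,1)$ and a sequence $Q_L\ge L^3$ with $\log Q_L=o(L)$. An *instance* consists of a network with $q\le Q_L$, a parameter in $\Theta_{Q_L}$, a policy with trips of at most $L$ edges, and an $\alpha$-covered edge $e$ with $\sigma_e=1$.

Let $\mathcal R_L(n)$ be the infimum of all $r$ for which some estimator, given the network, $e$, and $n$ trips, lies within $r$ of $\mu_e$ with probability at least $2/3$ in every instance.

**Theorem 3.** *Let $L\to\infty$ and $n_L\to\infty$, with $L^{-1}\log n_L\to c\in[0,\infty)$. Then*
$$
\mathcal R_L(n_L)\to z_\alpha\quad\text{if }c<2\gamma,\qquad\qquad
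\mathcal R_L(n_L)=\frac{\exp(\gamma L+o(L))}{\sqrt{n_L}}\quad\text{if }c>2\gamma .
$$
*The first value is attained by $\tilde\mu_e$, and the second by $\hat\mu_e$.*

**Example 1.** For an edge used by half of the probes, the limiting error below the threshold is $0.674$ standard deviations. For one used by a tenth, it is $1.645$. On fixed paths both errors would be $O(n^{-1/2})$.

**Remark 3.** By Theorem 1(b), the limit below the threshold is unchanged if drivers see all their travel times in advance. In that regime, knowing that they cannot has no worst-case value in the limit. Neither do the times recorded on other edges, since the median discards them.

## 5 DISCUSSION

With adaptive probes, counts of edges and pairs still ensure consistency in a fixed network, by Theorem 1(a). They no longer determine the precision: the worst-case effective sample size is $n/(1.633\ldots)^L$, up to subexponential factors.

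These are worst-case statements, and we do not claim that typical road networks behave this way. The networks of Theorem 2 have vertices of out-degree of order $L$. One can replace each such vertex by a binary tree of edges with independent times, which lengthens trips by a factor $O(\log L)$. Thus, for some $c>0$, even $\exp(cL/\log L)$ probes can be insufficient with out-degree two, although the policy is then no longer myopic.

We have not determined the threshold for a fixed degree or for grids, nor the behavior at the critical rate $2\gamma$. Theorem 1(a) concerns a global maximizer of the likelihood, and we do not address the cost of computing it.

## APPENDIX A. PRELIMINARIES

The first lemma is a Gaussian, exponential-moment version of Lemma 3.7 in the arXiv version of Ranade and Sahai (2019).

**Lemma 1.** *The function $\kappa$ is even and continuous, and tends to $-\infty$ as $|h|\to\infty$. There is an absolute constant $C_0$ such that, for all $h\in\mathbb R$ and $|\nu|\le1/4$,*
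$$
\mathbb E\exp\big(\nu(\log|1+hZ|+\kappa(h))\big)\le\exp(C_0\nu^2).
$$

*Proof.* Let $V=(1+hZ)/\sqrt{1+h^2}$, so that $\mathbb EV^2=1$. For $h\neq0$, the density of $V$ is at most 1 on $[-1/4,1/4]$. If $|h|\ge1$, this is because its variance is at least $1/2$. If $|h|<1$, its mean exceeds $0.7$, and a normal density is at most $1/(4d)$ at distance $d$ from its mean. Hence, for all $h$,
$$
\mathbb E\exp\big(\tfrac12\big|\log|V|\big|\big)\le\mathbb E|V|^{1/2}+\mathbb E|V|^{-1/2}\le5 .
$$
This gives continuity, by uniform integrability, and $\kappa(h)=-\frac12\log(1+h^2)+O(1)$. Evenness follows from the symmetry of $Z$.

The centered variable $X=\log|V|-\mathbb E\log|V|$ equals $\log|1+hZ|+\kappa(h)$ and satisfies $\mathbb E\exp(|X|/2)\le25$. Now take expectations in $\exp(\nu X)\le1+\nu X+\nu^2X^2\exp(|X|/4)$. ∎

**Lemma 2.** *The function $\kappa$ has a unique maximizer $h^*$ on $(0,\infty)$. With $\gamma_E$ denoting Euler's constant, for $m>0$,*
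$$
\kappa(1/m)=\log m+\frac{\gamma_E+\log2}{2}-\sum_{j\ge0}\frac{(-1)^jm^{2j+2}}{(2j+2)(2j+1)!!}.
$$

*Proof.* The function $F(m,s)=\mathbb E\log|m+sZ|$ is smooth for $s>0$. It satisfies $\partial_sF=s\,\partial_m^2F$ and $F(cm,cs)=\log c+F(m,s)$. Differentiating the second identity at $c=1$ shows that $f=F(\cdot,1)$ solves $f''+mf'=1$. The initial values $f'(0)=0$ and $f(0)=-(\gamma_E+\log2)/2$ give the series for $\kappa(1/m)=\log m-f(m)$.

The derivative of this function is $f''(m)/m$. At any positive zero of $f''$,
$$
f'''(m)=-f'(m)=-\exp(-m^2/2)\int_0^m\exp(x^2/2)\,dx<0,
$$
so there is at most one such zero. One exists, because $f'$ is positive on $(0,\infty)$ and tends to zero at both ends. ∎

Evaluating the series gives $1/h^*=1.3069\ldots$ and the values in (1). In particular, $0<\gamma<1/2$.

We use the Hellinger distance, normalized by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Given $\theta$ and $\theta'$, primes denote quantities computed under $\theta'$ along the same trip. Put
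$$
\epsilon_t:=\max\big\{|a_t-a_t'|/s_t',\ |s_t/s_t'-1|\big\},
$$
and $\epsilon_t=0$ after the trip has ended.

**Lemma 3.** *For an absolute constant $C$ and all $t$, we have $\mathbb E_\theta\min(\epsilon_t^2,1)\le CH^2(P_\theta,P_{\theta'})$.*

*Proof.* Let $U,U'$ be the laws of the history generating $\mathcal F_{t-1}$. Let $k,k'$ be the conditional laws of $R_t$, taken to be a common point mass if the trip has ended. The triangle inequality and data processing give
$$
\big(\mathbb E_\theta H^2(k,k')\big)^{1/2}=H(U\otimes k,U\otimes k')\le H(U\otimes k,U'\otimes k')+H(U',U)\le2H(P_\theta,P_{\theta'}).
$$
If the trip continues, then
$$
H^2(k,k')=2-2\sqrt{\frac{2s_ts_t'}{s_t^2+s_t'^2}}\,\exp\Big(-\frac{(a_t-a_t')^2}{4(s_t^2+s_t'^2)}\Big)\ge c\min(\epsilon_t^2,1)
$$
for an absolute $c>0$. Indeed, the square root is bounded away from 1 if $|s_t/s_t'-1|\ge1/2$. Otherwise its product with the exponential is at most $\exp(-c'\epsilon_t^2)$, with $c'>0$ absolute. ∎

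## APPENDIX B. PROOF OF THE UPPER BOUNDS

The main step is an inequality that depends neither on the size of the network nor on the conditioning of $\Sigma$.

**Proposition 1.** *There is an absolute constant $C$ such that the following holds with $B=\exp(\gamma L+C\sqrt L\log(2L/\alpha))$. Let $\theta,\theta'$ have positive definite covariances. Fix a policy with trips of at most $L$ edges, and put $H=H(P_\theta,P_{\theta'})$. If $(e,f)$ is $\alpha$-covered under $\theta$ and $BH\le1$, then*
$$
|\mu_e-\mu_e'|\le BH\sigma_e,\qquad|\Sigma_{ef}-\Sigma'_{ef}|\le BH\sigma_e\sigma_f .
$$

*Proof.* Probabilities are taken under $\theta$. Write $\bar\sigma_e=\max(\sigma_e,\sigma_e')$.

*Step 1: the difference between the forecasts.* Let $m_t$ be the conditional mean of $T_e$ after $t$ edges. Gaussian conditioning gives $m_t=m_{t-1}+g_tZ_t$. The coefficient $g_t=g_t^e$ depends only on $e_1,\ldots,e_t$, and $|g_t|\le\sigma_e$. Likewise $m_t'=m_{t-1}'+g_t'Z_t'$, where
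$$
Z_t'=\frac{a_t-a_t'}{s_t'}+\frac{s_t}{s_t'}Z_t .
$$
Thus $D_t:=m_t-m_t'$ satisfies
$$
D_t=y_t+d_tZ_t,\qquad y_t:=D_{t-1}-g_t'\,\frac{a_t-a_t'}{s_t'},\qquad d_t:=g_t-g_t'\,\frac{s_t}{s_t'} . \tag{B1}
$$
Both $y_t$ and $d_t$ are $\mathcal F_{t-1}$-measurable, and
$$
|y_t-D_{t-1}|\le\bar\sigma_e\epsilon_t,\qquad|d_t-(g_t-g_t')|\le\bar\sigma_e\epsilon_t . \tag{B2}
$$
Set $\Lambda_t=|1+(d_t/y_t)Z_t|^{-1}$ if $y_t\ne0$. Set $\Lambda_t=1$ if $y_t=0$ or the trip has ended. Along the trip, almost surely $|y_t|\le\Lambda_t|D_t|$, and therefore
$$
|D_{t-1}|\le\bar\sigma_e\epsilon_t+\Lambda_t|D_t| . \tag{B3}
$$

*Step 2: choosing one trip.* Let $\nu=1/(4\sqrt L)$. By Lemma 1, $\mathbb E[\Lambda_t^\nu\mid\mathcal F_{t-1}]\le\exp(\gamma\nu+C_0\nu^2)$. Define
$$
M:=\exp\Big(\gamma L+4\sqrt L\,\big(C_0/16+\log(8L^2/\alpha)\big)\Big).
$$
By Markov's inequality, any given product of consecutive $\Lambda_t$ exceeds $M$ with probability at most $\alpha/(8L^2)$.

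Put $\epsilon=C_1H\sqrt{L/\alpha}$, with $C_1$ a large absolute constant. If $C$ is large enough, $BH\le1$ implies $\epsilon\le1$. Each of the following events then fails with probability at most $\alpha/4$:

- All products of consecutive $\Lambda_t$ are at most $M$, both for $e$ and for $f$. This is a union bound over at most $2L^2$ products.
- All $\epsilon_t$ are at most $\epsilon$. This follows from Lemma 3 and Markov's inequality.
- All innovations of the trip satisfy $|Z_t|\ge\alpha/(4L)$. This holds because the standard normal density is below $1/2$.

Since $(e,f)$ is $\alpha$-covered, some trip contains $e$ and $f$, satisfies (B3), and has all three properties. Fix such a trip, and let $\ell$ be its length.

*Step 3: working backwards.* Since $T_e$ has been observed, $D_\ell=0$. Iterating (B3) gives
$$
|D_t|\le LM\epsilon\,\bar\sigma_e,\qquad0\le t\le\ell . \tag{B4}
$$
For $t=0$ this bounds $|\mu_e-\mu_e'|$. By (B1), $|d_t|\le(4L/\alpha)(|D_t|+|y_t|)$. With (B2) and (B4), this yields
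$$
|g_t-g_t'|\le13L^2M\epsilon\,\bar\sigma_e/\alpha .
$$
The same bounds hold for $f$.

On the fixed path of the chosen trip, $T_e-\mu_e$ and $T_f-\mu_f$ have coefficients $g_t^e$ and $g_t^f$ in the orthonormal basis of innovations. Hence $\Sigma_{ef}=\sum_{t\le\ell}g_t^eg_t^f$, and similarly under $\theta'$. It follows that
$$
|\Sigma_{ef}-\Sigma_{ef}'|\le26L^3M\epsilon\,\bar\sigma_e\bar\sigma_f/\alpha . \tag{B5}
$$
For $C$ large, $26L^3M\epsilon/\alpha\le BH/2\le1/2$. Applying (B5) to the pairs $(e,e)$ and $(f,f)$ gives $\bar\sigma_e^2\le2\sigma_e^2$ and $\bar\sigma_f^2\le2\sigma_f^2$. The claim now follows from (B4) and (B5). ∎

If $\Sigma=\Sigma'$, then $d_t=0$ and $\Lambda_t=1$, so (B4) holds with $M=1$. This is the modification needed for Remark 2.

**Proof of Theorem 1.** (a) We use a standard covering argument. Let $N=nqK/\beta\ge2$. By Chebyshev's inequality, with probability at least $1-\beta/2$ all $nq$ travel times, observed or not, are at most $2N$ in absolute value.

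The gradients of $\log\varphi_{\theta,\mathbf p}(r)$ in the mean and the covariance are $w=\Sigma_{\mathbf p}^{-1}(r-\mu_{\mathbf p})$ and $\frac12(ww^\top-\Sigma_{\mathbf p}^{-1})$. Moreover, $\|\Sigma_{\mathbf p}^{-1}\|\le K$ throughout the convex set $\Theta_K$. On the above event, $\mathcal L_n$ is therefore $N^{C_2}$-Lipschitz in the supremum norm, for an absolute $C_2\ge2$.

Take a deterministic $N^{-C_2}$-net of $\Theta_K$ whose log-cardinality is $O(q^2\log N)$. For each net point $\theta'$, (2) and Markov's inequality for the square root of the likelihood ratio give
$$
\mathbb P\big(\mathcal L_n(\theta')\ge\mathcal L_n(\theta)-1\big)\le\exp(1/2)\big(1-\tfrac12H^2(P_\theta,P_{\theta'})\big)^n .
$$
So, with probability at least $1-\beta/2$, every net point with $\mathcal L_n(\theta')\ge\mathcal L_n(\theta)-1$ has $H^2(P_\theta,P_{\theta'})=O(q^2\log N/n)$.

By the Lipschitz bound, the net point nearest to $\hat\theta$ is one of these. Apply Proposition 1 to it. Its distance from $\hat\theta$ is at most $N^{-2}\le\min(\sigma_e,\sigma_e\sigma_f)/n$, which is absorbed by enlarging $C$.

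(b) Let $Y_i=0$ if probe $i$ avoids $e$. Otherwise let $Y_i=1$ if its time on $e$ is at most $\mu_e+z\sigma_e$, and $Y_i=-1$ if not. However the path depends on $T$, we have $\mathbb EY_i\ge\alpha-2\Phi(-z)>0$. If $\sum_iY_i>0$, then $\tilde\mu_e\le\mu_e+z\sigma_e$. Apply Hoeffding's inequality, and treat the lower side symmetrically. ∎

## APPENDIX C. PROOF OF THE LOWER BOUNDS

### C.1 The construction

Fix $\delta\in(\Delta,z_\alpha)$. Choose $\eta\in(0,1)$ and $\zeta>0$ such that
$$
2\Phi\big(-\delta/\sqrt{1-\eta}\big)=\alpha+4\zeta .
$$
Then choose the following constants, in order:

- $\epsilon>0$ with $\rho':=\gamma-2\epsilon>\rho$.
- $\chi\in(0,1)$ such that $\kappa(h)\ge\gamma-\epsilon$ whenever $(1+\chi)^{-2}\le|h|/h^*\le1+\chi$.
- $\nu\in(0,1/4]$ with $C_0\nu\le\epsilon$, and $A>0$ with $2\exp(-\nu A)\le\zeta$.
- $r>0$ such that, with $\bar\lambda:=h^*/\eta$,
$$
\frac{4\bar\lambda^2r^2\exp(2A)}{1-\exp(-2\rho')}\le\chi . \tag{C1}
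$$

An integer $m$ will be fixed in Proposition 2. Put
$$
b_0=\sqrt{(1/\eta-1)/m},\qquad\bar v_k=\frac1{1+kb_0^2},\qquad\lambda_k=\frac{h^*}{\bar v_k},\qquad0\le k\le m .
$$
Then $\eta\le\bar v_k\le1$ and $h^*\le\lambda_k\le\bar\lambda$. None of these constants depends on $L$ or $\tau$.

**Travel times.** Let $W\sim\mathcal N(\delta,1)$ be a common congestion factor. Let the $\xi_f$ be standard normal, independent of each other and of $W$. An edge $f\ne e^*$ of *type* $(c,b)$ has time $T_f=c+bW+\xi_f$, and we call $b$ its *loading*. Under $\theta^\pm$, set
$$
T_{e^*}=\pm\omega W+\sqrt{1-\omega^2}\,\xi_{e^*},\qquad\omega:=\tau\Delta/\delta<1 .
$$

**The network.** It has three parts.

1. *Highway.* The vertices are $o_0,\ldots,o_m$, with origin $o_0$. Consecutive vertices are joined by two edges, of types $(b_0r,\pm b_0)$. Each $o_k$ with $k\ge1$ has an exit edge of type $(0,0)$.
2. *Side roads.* Exit $k$ is followed by $L-k-3$ bundles of parallel edges, in series. Each bundle has one edge of type $(b^2/(2\lambda_k),b)$ for every $b\in\{\pm(1+\chi)^{-j}:0\le j\le J\}$. Here $J$ is the least integer with $(1+\chi)^{-J}\le\exp(-2L)$. All side roads end at one vertex, which is reached after $L-2$ edges.
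3. *Gate.* From that vertex, an edge of type $(0,0)$ leads to the tail of $e^*$. Two edges of types $(\exp(-\rho L),\pm1)$ lead to another vertex, whose only outgoing edge has type $(0,0)$. That edge and $e^*$ both end at the destination.

**The myopic driver.** For $t<L$, let $x_t$ and $v_t$ be the conditional mean and variance of $W$ after $t$ edges. Then $x_0=\delta$ and $v_0=1$. If the $t$-th edge has loading $b$, then
$$
\frac1{v_t}=\frac1{v_{t-1}}+b^2,\qquad x_t=x_{t-1}+b\sqrt{v_{t-1}v_t}\,Z_t,\qquad b^2v_{t-1}v_t=v_{t-1}-v_t . \tag{C2}
$$
The driver minimizes $c+bx_t$ over the outgoing edges.

Ties have probability zero. At the origin this is because $\delta\ne0$. Later, ties occur at only finitely many values of $x_t$, and on each fixed path $x_t$ is a nondegenerate Gaussian variable. Almost surely, therefore, the driver behaves as follows:

- On the highway, it exits at the first $k\ge1$ with $|x_k|<r$, or at $k=m$ if there is none.
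- On side road $k$, it takes the loading nearest to $-\lambda_kx_t$, as completing the square shows.
- At the gate, it heads for $e^*$ exactly when $|x_{L-2}|<\exp(-\rho L)$.

### C.2 Coverage

**Proposition 2.** *For a suitable fixed $m$ and all large $L$, with probability at least $\alpha+2\zeta$ the driver takes an exit $k$ at which $\exp(-L)\le|x_k|<r$.*

*Proof.* Consider a driver who stays on the highway until $o_m$. By (C2), its sequence $(x_k)_{k\le m}$ has the law of $(\delta+\mathsf B(1-\bar v_k))_{k\le m}$, where $\mathsf B$ is standard Brownian motion. The predictable signs of the loadings do not affect this law. The times $1-\bar v_k$ partition $[0,1-\eta]$ with mesh at most $b_0^2$, which tends to zero as $m\to\infty$.

By the reflection principle, $\delta+\mathsf B$ hits zero in $(0,1-\eta)$ with probability $\alpha+4\zeta$. On that event, continuity shows that for all large $m$ it lies in $(-r,r)$ at an interior partition point. By Fatou's lemma, we can fix $m$ such that an exit with $|x_k|<r$ has probability at least $\alpha+3\zeta$.

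For this $m$, the probability that $\min_{1\le k\le m}|x_k|<\exp(-L)$ tends to zero as $L\to\infty$, so it is eventually below $\zeta$. ∎

**Proposition 3.** *For all large $L$, given any history ending in an exit as in Proposition 2, the driver uses $e^*$ with conditional probability at least $1-\zeta$.*

*Proof.* Let the exit be $k$. Write $y_j$ and $w_j$ for the conditional mean and variance of $W$ after $j$ bundles, so that $y_0=x_k$ and $w_0=\bar v_k$. For $j\ge1$, write $b_j$ and $Z_j$ for the loading and innovation in bundle $j$. By (C2),
$$
y_j=y_{j-1}(1+h_jZ_j),\qquad h_j:=b_j\sqrt{w_{j-1}w_j}\,/\,y_{j-1}.
$$
Each $h_j$ is predictable, and almost surely no $y_j$ vanishes. Hence
$$
\log|y_j/y_0|=S_j-\sum_{i\le j}\kappa(h_i),\qquad S_j:=\sum_{i\le j}\big(\log|1+h_iZ_i|+\kappa(h_i)\big). \tag{C3}
$$
By Lemma 1, both processes $\exp(\pm\nu S_j-C_0\nu^2j)$ are nonnegative supermartingales. The maximal inequality shows that, with conditional probability at least $1-\zeta$,
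$$
|S_j|\le A+\epsilon j\quad\text{for all }j .
$$
On this event we prove by induction that, for all $j\ge1$,
$$
|b_j|\le2\bar\lambda r\exp\big(A-\rho'(j-1)\big),\qquad\gamma-\epsilon\le\kappa(h_j)\le\gamma . \tag{C4}
$$

Assume (C4) for all positive indices below $j$. Then (C3) gives
$$
\exp\big(-A-(1+\gamma+\epsilon)L\big)\le|y_{j-1}|\le r\exp\big(A-\rho'(j-1)\big).
$$
We have $\gamma+\epsilon<1$, and (C1) gives $\bar\lambda r\exp(A)\le1$. For large $L$, it follows that $\lambda_k|y_{j-1}|$ lies in $[\exp(-2L),1]$. The nearest available loading therefore satisfies
$$
(1+\chi)^{-1}\le\frac{|b_j|}{\lambda_k|y_{j-1}|}\le1+\chi .
$$
This proves the first part of (C4).

By (C1), we now have $\sum_{i=1}^jb_i^2\le\chi$. Thus (C2) gives $\bar v_k/(1+\chi)\le w_j\le w_{j-1}\le\bar v_k$. Since $\lambda_k\bar v_k=h^*$, we obtain $(1+\chi)^{-2}\le|h_j|/h^*\le1+\chi$. The choice of $\chi$ gives the second part of (C4).

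Finally, (C3) and (C4) yield
$$
|x_{L-2}|\le r\exp\big(A-\rho'(L-m-3)\big),
$$
which is below $\exp(-\rho L)$ for large $L$. ∎

### C.3 Conclusion

**Proof of Theorem 2.** Since $m$ is fixed and $J=O(L)$, there are $O(L^2)$ edges, with bounded means and variances. The squared loadings in a bundle form a geometric series, so their sum over the network is $O(L)$. The diagonal part of $\Sigma^\pm$ has entries in $[1-\Delta^2/\delta^2,1]$. This proves item 1, and item 2 holds by construction.

The two laws differ only in $T_{e^*}$. The edge $e^*$ comes last and is the only edge leaving its tail, so the myopic policy is the same under both. By Propositions 2 and 3, it uses $e^*$ with probability at least $(\alpha+2\zeta)(1-\zeta)\ge\alpha+\zeta$. Its first edge has loading $-b_0$, because $\delta>0$. This proves item 3, with $c_0=b_0\Delta/\delta$.

The trip laws agree until $e^*$ is entered. At that moment $|x_{L-1}|=|x_{L-2}|<\exp(-\rho L)$. The last travel time is then normal, with mean $\pm\omega x_{L-1}$ and variance $\omega^2v_{L-1}+1-\omega^2$. By the chain rule,
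$$
\mathrm{KL}(P_{\theta^+},P_{\theta^-})\le\frac{2\omega^2\exp(-2\rho L)}{1-\omega^2}\le C\tau^2\exp(-2\rho L).
$$
This proves item 4. ∎

**Proof of Corollary 1.** Rescaling transforms the data by a known bijection. It does not change myopic decisions, because edges leaving the same vertex have the same depth. Below, $T$ denotes the unscaled times.

Fix either law and a history $\mathcal H$ preceding a decision at depth $d$. The expected remaining time upon taking edge $f$ and then continuing optimally is
$$
u^{d-L}\big(\mathbb E[T_f\mid\mathcal H]+E_f\big),\qquad|E_f|\le u\sum_{g}\mathbb E\big[\,|T_g|\ \big|\ \mathcal H\big],
$$
where $g$ ranges over all edges. The same form holds for the best fixed continuation, which governs the re-planning rule.

Along almost every myopic trip, each myopic choice is unique. Both rules therefore reproduce that trip once $u$ is small enough. By bounded convergence, we can choose $u$ so that, under either law, the probability of any deviation from the myopic trip is at most $\min(\zeta,1/(10n))$.

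Coverage is then at least $\alpha$. By item 4 of Theorem 2 and Pinsker's inequality, the two laws of the $n$ trips are within total variation distance $1/5+\sqrt{C/(2L)}$. This is below $1/3$ for large $L$. An estimator with error below $\Delta$ determines the sign of $\mu_{e^*}$, so success with probability at least $2/3$ under both laws would force a distance of at least $1/3$. ∎

## APPENDIX D. THE THRESHOLD

**Proof of Theorem 3.** For large $L$, the networks and laws of Theorem 2, with their myopic policy, are instances in the sense of Section 4.3. Pinsker's inequality and the sign argument just used show that
$$
n_L\tau^2\exp(-2\rho L)\to0\quad\text{implies}\quad\mathcal R_L(n_L)\ge\tau\Delta\ \text{ for large }L, \tag{D1}
$$
where $\tau\in(0,1]$ may depend on $L$.

Suppose that $c<2\gamma$. Apply (D1) with $\rho\in(c/2,\gamma)$ and $\tau=1$, and let $\Delta\uparrow z_\alpha$. This gives $\liminf\mathcal R_L(n_L)\ge z_\alpha$. Since $n_L\to\infty$, Theorem 1(b) gives $\limsup\mathcal R_L(n_L)\le z_\alpha$.

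Suppose that $c>2\gamma$. Theorem 1(a), with $\beta=1/3$ and $q\le K=Q_L$, gives
$$
\mathcal R_L(n_L)\le\exp(\gamma L+o(L))/\sqrt{n_L}.
$$
For the reverse bound, fix $\rho\in(0,\gamma)$ and take $\tau=\exp(\rho L)/(L\sqrt{n_L})$, which is at most 1 for large $L$. Then (D1) gives
$$
\liminf_{L\to\infty}L^{-1}\log\big(\sqrt{n_L}\,\mathcal R_L(n_L)\big)\ge\rho .
$$
Letting $\rho\uparrow\gamma$ completes the proof. ∎
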